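# Online Decentralized Optimization over $b$-Bit Links: From the minimax regret to one bit per round

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that learn together over a network usually have links far too narrow to carry a gradient in every round. We determine the price of this restriction for Lipschitz convex losses. In dimension $d$, with $b$ bits per link and per round, on a network of diameter $\Delta$ and bounded edge connectivity, the minimax regret over $T$ rounds is
$$\min\Big\{T,\ \sqrt{\Delta T}+\min\big\{\sqrt{dT/b},\ d^{3/2}/b\big\}\Big\}$$
up to logarithmic factors. The lower bound holds for all protocols. Hence, for long horizons, one bit per round gives the same order of regret as unlimited bandwidth. No deterministic protocol can do this. We also obtain the optimal convergence gap for smooth non-convex losses, over long horizons, with one bit per round.

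## 1 Introduction

Sensors and edge devices collect data continuously but communicate over slow links. Online decentralized optimization models this situation: every device must act in every round, while the losses that define a good action are scattered over the network.

Mitra, Thang, Nguyen, Trystram and Youssef [1] proposed Frank-Wolfe algorithms for this setting. Their rates use $T$ exchanges of real vectors in each round. Other methods exchange one vector per round [2], or one compressed vector [3, 4]. In the best known bounds, compression multiplies the regret by a factor of order at least $\sqrt{d/b}$, however long the horizon. This paper determines when a narrow link really forces that loss.

**Problem setting.** A connected graph joins $n\ge2$ agents. It has diameter $\Delta$ and edge connectivity $\lambda$, the smallest number of edges in a cut. The decision set $\mathcal K\subset\mathbb R^d$ is a convex body of diameter $D$, and $d,T\ge2$. In round $t$, agent $i$ plays $x_i^t\in\mathcal K$, observes a loss $f_i^t$, and then sends $b\ge1$ bits to each neighbour.

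The agents know the graph and share random coins. Local computation is not charged. The losses are fixed before the coins are drawn. With $F^t=\frac1n\sum_jf_j^t$, the regret is
$$R_T=\max_i\ \max_{o\in\mathcal K}\ \mathbb E\sum_{t=1}^T\big(F^t(x_i^t)-F^t(o)\big).$$
For non-convex losses we use the convergence gap of [1],
$$\mathrm{Gap}_T=\max_i\ \max_{o\in\mathcal K}\ \frac1T\,\mathbb E\sum_{t=1}^T\langle\nabla F^t(x_i^t),x_i^t-o\rangle .$$

### 1.1 Our contribution

Theorems 1, 3 and 4 show that the minimax regret for convex $G$-Lipschitz losses is $GD$ times the expression in the abstract, up to logarithms. The upper bound holds for every graph and every $\mathcal K$, and its term $\sqrt{\Delta T}$ carries no logarithm. The lower bound holds on a Euclidean ball. It matches whenever $\lambda=O(1)$, which covers trees, planar graphs and graphs of bounded degree.

For $\Delta=O(1)$ and $b\le d$ there are four regimes.

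| Horizon | Minimax regret divided by $GD$ |
|---|---|
| $T\le d/b$ | $T$ |
| $d/b\le T\le d^2/b$ | $\sqrt{dT/b}$ |
| $d^2/b\le T\le d^3/b^2$ | $d^{3/2}/b$ |
| $T\ge d^3/b^2$ | $\sqrt T$ |

Deterministic protocols never leave the second regime (Theorem 5). For smooth non-convex losses with bounded stochastic gradients, one bit per round gives the gap $O(GD\sqrt{\Delta/T})$ plus lower-order terms (Theorem 2).

The algorithm rests on two cancellations. Accurate gradients travel slowly, so the agents update a common log-concave density only once per block of rounds. Inside a block they move around its mean, guided by very noisy one-bit estimates. In expectation, this motion earns back what the slow updates lose. The noise is costly when a loss has a kink near the mean, but a kink also reveals a hinge-shaped lower bound on the loss. Adding that hinge to the density's potential pays for the noise.

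These results concern communication. The algorithm computes moments of a log-concave density, and we do not claim the low computational cost of Frank-Wolfe methods.

### 1.2 Related Work

**Decentralized online optimization.** We quote bounds for the averaged loss. With exact messages and spectral gap $\nu$, Wan et al. [2] obtain the nearly optimal regret $\tilde O(\nu^{-1/4}\sqrt T)$. Note that $\Delta=O(\nu^{-1/2}\log n)$. Bit limits are studied in [5] for a different problem, in which one agent acts per round.

**Learning with compressed messages.** The closest work is that of Yang et al. [3, 4]. For compressors with relative squared error $1-\omega$, they obtain regret $\tilde O(\omega^{-1/2}\nu^{-1/4}\sqrt T)$ and a matching lower bound in their compressor model. A $b$-bit compressor has $\omega=O(b/d)$ [6]. Theorem 1 shows that this rate is not optimal when agents choose what their bits encode. The network and bandwidth costs add, and the bandwidth cost eventually grows only logarithmically in $T$.

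In stochastic optimization, the factor $\sqrt{d/b}$ is necessary when each message encodes only the current gradient [7]. Error feedback moves the cost of compression to a lower-order term for a fixed smooth objective [8]. Our losses may be both adversarial and non-smooth. The study of bit complexity in offline optimization goes back to [9].

**Techniques.** We borrow exponential weights with a Gaussian prior [10], the idea of cutting near a centroid [11], a hemisphere estimator as in [12], and the treatment of delays by interleaved copies and blocks [13]. Our use of robustly independent vectors in Theorem 4 is inspired by the memory lower bound of [14].

## 2 Two-Channel Algorithm

We first fix the tools, then treat convex losses, and finally adapt the algorithm to non-convex losses. All proofs are in the appendix.

### 2.1 Preliminaries and Notations

The letters $c,C$ denote positive absolute constants, $|\cdot|$ is the Euclidean norm, and $z_+=\max\{z,0\}$. For a convex loss, $\nabla f_j^t(x)$ is a fixed choice of subgradient of norm at most $G$, and $\nabla F^t$ is the average of these choices. We use three published facts.

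* **(F1)** A density proportional to $e^{-U}$ on a convex body, with $U$ $\alpha$-strongly convex, has covariance at most $I/\alpha$ [15].
* **(F2)** Linear images of log-concave vectors are log-concave. A centered log-concave variable of variance one has density at most $1$ and tails $\Pr(|X|>t)\le e^{1-t}$ [16]. Hence there are constants $c_0\le1\le C_0$ such that every centered log-concave $X$ of variance $s^2$ satisfies
$$\mathbb EX_+\ge c_0s,\qquad\text{and}\qquad \log\mathbb Ee^X\le C_0s^2\ \text{ if }s\le c_0 .$$
* **(F3)** A martingale $M$ in $\mathbb R^d$ that starts at zero and has $N$ increments of norm at most $a$ satisfies $\Pr(|M_N|\ge z)\le2e^{-z^2/(2Na^2)}$ [17].

For a large constant $C_1\ge16$, set
$$h=\frac db\log(ndT),\qquad \tau=\lceil C_1(\Delta+h)\rceil,\qquad\delta=2\Delta+1 .$$
Our upper bounds are trivial if $\tau>T$, so assume $\tau\le T$. We group rounds in pairs and play the same point twice, which changes $G$, $T$ and the smoothness constant only by constant factors. In the upper bounds, "round" refers to such a pair.

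**Lemma 1.** *The network can run the following two channels simultaneously.*

* *Fast channel. In every round $t$, one publicly designated agent emits $b$ bits. All agents know them before playing in round $t+\delta$.*
* *Slow channel. Every $\tau$ rounds, each agent supplies two vectors of norm at most $2GT$. Within $\tau$ rounds, all agents obtain the same approximations of the two averages, each with error at most $G/(2T^2)$.*

The remaining parameters are
$$\rho=\frac{c_0}4,\qquad A=4C_0,\qquad c_1=\frac{\rho}{2A},$$
$$\eta=\frac{D}{G\sqrt{\Delta T+d\tau^2\log T}},\qquad\kappa=\frac{c_1^2}{\eta G^2\tau^2},\qquad\sigma=G\sqrt{\eta/\kappa}.$$
They satisfy
$$\kappa\sigma\tau=c_1\le c_0/32,\qquad\kappa\sigma^2=\eta G^2. \tag{1}$$

### 2.2 An Algorithm with Exact Subgradients

Time is divided into blocks of $\tau$ rounds, the last one padded with zero losses. Even and odd blocks use separate potentials, so an update has a whole block in which to cross the network. All agents play the same point $x^t$.

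---

**Algorithm 1** (two-channel algorithm)

Fix $x_0\in\mathcal K$ and initialize both potentials to $|x-x_0|^2/(2\eta)$. In each block, let $V$ be the potential of its parity.

1. Compute the mean $m$ and covariance $S$ of the density $p\propto e^{-\kappa V}$ on $\mathcal K$. Draw a public uniform round $r$ of the block.
2. In each round $t$ of the block:
   * **(a)** Set $w^t=-A\kappa\sum_{s\le t-\delta}\hat g^s$, summing over the current block. Play $x^t=m+S^{1/2}w^t$ if $|w^t|\le\rho$, and $x^t=m$ otherwise.
   * **(b)** Each agent $j$ computes $g_j^t=\nabla f_j^t(m)$. If $t=r$, it also computes $a_j=\nabla f_j^t(x^t)-g_j^t$.
   * **(c)** The public coins select a uniform agent $j$ and independent uniform unit vectors $\zeta_1,\dots,\zeta_b$. With $v=S^{1/2}g_j^t$, that agent draws independent signs $\epsilon_l$ of mean $\frac{|v|}\sigma\operatorname{sign}\langle\zeta_l,v\rangle$ and sends them on the fast channel. They define
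   $$\hat g^t=\frac\sigma{b\mu}\sum_{l=1}^b\epsilon_l\zeta_l,\qquad\text{where }\mu=\mathbb E|\langle\zeta_1,e_1\rangle|.$$
3. During the next block, approximate $H=\frac1n\sum_j\sum_tg_j^t$ and $a=\frac1n\sum_ja_j$ on the slow channel. Add to $V$ the function $\tilde\ell$ obtained by inserting these approximations into
$$\ell(x)=\langle H,x-m\rangle+\tau\,\langle a,x-x^r\rangle_+ .$$

---

The potentials remain $(1/\eta)$-strongly convex. By (F1), $S\preceq(\eta/\kappa)I$, so $|v|\le\sigma$ and step (c) is well defined.

**Theorem 1.** *For convex $G$-Lipschitz losses, on every connected graph, Algorithm 1 plays in $\mathcal K$ and satisfies*
$$R_T\le CGD\big(\sqrt{\Delta T}+\tau\sqrt{d\log T}\big).$$
*There is also a deterministic protocol with $R_T\le CGD\sqrt{\tau T}$. The better of the two guarantees gives*
$$R_T\le CGD\Big(\sqrt{\Delta T}+\min\big\{\sqrt{hT},\ h\sqrt{d\log T}\big\}\Big).$$

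### 2.3 Algorithm with Stochastic Gradients

For smooth losses the noise has only a second-order effect, and the hinge is not needed.

---

**Algorithm 2** (stochastic two-channel algorithm)

Run Algorithm 1 with step (b) replaced by:

* **(b′)** Each agent $j$ draws a stochastic gradient $g_j^t$ of $f_j^t$ at $x^t$, and sets $a_j=0$.

---

**Theorem 2.** *Let the losses be possibly non-convex, with $\beta$-Lipschitz gradients. Assume that each stochastic gradient has norm at most $G$ and is unbiased given the past. Then Algorithm 2 satisfies*
$$\mathrm{Gap}_T\le C\left(GD\sqrt{\frac\Delta T}+\frac{GD\,\tau\sqrt{d\log T}+\beta D^2\tau^2/\Delta}{T}\right).$$

## 3 Lower Bounds

In this section $\mathcal K$ is a Euclidean ball of diameter $D$. Each agent may inspect its whole loss function and encode its messages in any way.

### 3.1 Effect of Network Topology

The first bound is the usual delay argument [2, 13], included for completeness. It uses linear losses, so it also shows that the leading term of Theorem 2 is optimal.

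**Theorem 3.** *For every protocol and every bandwidth, some $G$-Lipschitz linear losses give $R_T\ge cGD\min\{T,\sqrt{\Delta T}\}$.*

### 3.2 Effect of Bandwidth

**Theorem 4.** *Let $h_-=d/(b\lambda\log d)$. For every randomized protocol, some convex $G$-Lipschitz losses give*
$$R_T\ge cGD\min\big\{T,\ \sqrt{h_-T},\ h_-\sqrt d\big\}.$$

The hard instance forces the agents to play many robustly independent points near the graph of a hidden matrix. Each such point costs $\Omega(d)$ bits.

### 3.3 Effect of Randomization

**Theorem 5.** *For every deterministic protocol and every $T$, some $G$-Lipschitz linear losses give*
$$R_T\ge cGD\min\big\{T,\sqrt{dT/(b\lambda)}\big\}.$$

For $\lambda=O(1)$, the deterministic minimax regret is therefore $GD\min\{T,\sqrt{(\Delta+d/b)T}\}$ up to logarithms.

## 4 Concluding remarks

On networks of bounded edge connectivity, a narrow link adds a regret of order $d^{3/2}/b$ in the long run, up to logarithms. It multiplies the regret only for short horizons or for deterministic protocols. We leave open the exact benefit of high connectivity, and whether the same regret is attainable with a few linear optimizations per round.

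# Appendix

## A Proof of Theorem 1

**Proof of Lemma 1.** After pairing, a link carries $2b$ bits per round in each direction. A message can be relayed in the next round, and used for play one round after that. Give $b$ bits to each channel, and fix a rooted spanning tree of depth at most $\Delta$.

The fast packet of round $t$ moves from depth $k$ to depth $k-1$ in round $t+\Delta-k$. It is broadcast from depth $k$ to depth $k+1$ in round $t+\Delta+k$. Each directed edge carries at most one packet per round, and everyone can use the packet in round $t+2\Delta+1$.

For the slow channel, round all coordinates to a grid of step $G/(2T^2\sqrt d)$ and shift them to non-negative integers. Write each in a field of $O(\log(ndT))$ bits, wide enough for a sum of $n$ entries, and concatenate the fields. The tree adds these integers starting from the least significant bit, $b$ bits per round, with one round of latency per hop. The root broadcasts the sum as it is produced. This takes $O(\Delta+h)$ rounds. ∎

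We now fix a block and condition on the randomness of all earlier blocks. Write
$$\|v\|_*=|S^{1/2}v|,\qquad g^t=\frac1n\sum_jg_j^t,\qquad\bar g^t=S^{1/2}g^t .$$
Then $|\bar g^t|\le\sigma$, $\|H\|_*\le\sigma\tau$ and $\|a\|_*\le2\sigma$.

By rotation invariance, $\mathbb E[\epsilon_l\zeta_l\mid v]=\mu v/\sigma$. Thus $\hat g^t$ has conditional mean $\bar g^t$. A standard Gaussian vector $Z$ satisfies $\sqrt{2/\pi}=\mu\,\mathbb E|Z|\le\mu\sqrt d$, so $\mu\ge1/\sqrt{2d}$.

**Lemma 2.** *In both algorithms, $x^t\in\mathcal K$ and*
$$\mathbb E\langle g^t,x^t-m\rangle\le\mathbb E\langle\bar g^t,w^t\rangle+GD/T .$$

*Proof.* For every $v$, (F2) gives
$$\max_{x\in\mathcal K}\langle v,x-m\rangle\ge\mathbb E_p\langle v,x-m\rangle_+\ge c_0\|v\|_* .$$
Comparing support functions, $m+S^{1/2}w\in\mathcal K$ whenever $|w|\le c_0$. This proves feasibility.

The sum $\sum_s\hat g^s$ equals the sum of the selected vectors $v$, of norm at most $\sigma\tau$, plus a martingale. That martingale has at most $b\tau$ increments, each of norm at most $2\sigma\sqrt{2d}/b$. Since $2A\kappa\sigma\tau=\rho$, (F3) gives
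$$\Pr(|w^t|>\rho)\le2e^{-b\tau/(16d)}\le\frac1{dT}.$$
In all cases $|w^t|\le A\kappa\sigma\tau/\mu\le\rho\sqrt d$, so the inclusion above gives $|S^{1/2}w^t|\le\sqrt d\,D$. The event $|w^t|>\rho$ therefore changes the expectation by at most $GD/T$. ∎

**Lemma 3.** *In Algorithm 1, summing over the block,*
$$\mathbb E\sum_t\langle g^t,x^t-m\rangle\le-2C_0\kappa\|H\|_*^2+A\eta G^2\delta\tau+\tau GD/T .$$

*Proof.* Expand $\|H\|_*^2=|\sum_t\bar g^t|^2$. There are at most $2\delta\tau$ ordered pairs with $|s-t|<\delta$, so
$$\sum_t\sum_{s\le t-\delta}\langle\bar g^t,\bar g^s\rangle\ge\tfrac12\|H\|_*^2-\delta\tau\sigma^2. \tag{2}$$
The losses are fixed in advance and $g^t$ is evaluated at $m$, so $g^t$ does not depend on the coins of the block. Hence
$$\mathbb E\langle\bar g^t,w^t\rangle=-A\kappa\sum_{s\le t-\delta}\langle\bar g^t,\bar g^s\rangle .$$
Apply Lemma 2, (2) and (1). ∎

Define $\Phi(V)=-\frac1\kappa\log\int_{\mathcal K}e^{-\kappa V}$.

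**Lemma 4.** *For every outcome of the block, in both algorithms,*
$$\Phi(V+\ell)-\Phi(V)\ge-2C_0\kappa\|H\|_*^2+\rho\tau\|a\|_* .$$

*Proof.* For $x\sim p$, put $X=\langle H,x-m\rangle$ and $Y=\tau\langle a,x-x^r\rangle_+$. By Cauchy–Schwarz,
$$\Phi(V+\ell)-\Phi(V)\ge-\frac1{2\kappa}\log\mathbb E_pe^{-2\kappa X}-\frac1{2\kappa}\log\mathbb E_pe^{-2\kappa Y}.$$
Since $2\kappa\|H\|_*\le c_0$, (F2) bounds the first term below by $-2C_0\kappa\|H\|_*^2$. Since $Y\ge0$, the second term is at least $\mathbb E_pY-\kappa\,\mathbb E_pY^2$.

Step (a) ensures $|\langle a,x^r-m\rangle|\le\rho\|a\|_*$. Together with (F2) and (1), this gives
$$\mathbb E_pY\ge(c_0-\rho)\tau\|a\|_*=3\rho\tau\|a\|_*,$$
$$\kappa\,\mathbb E_pY^2\le2\kappa\tau^2\|a\|_*^2\le4c_1\tau\|a\|_*\le\rho\tau\|a\|_* .$$
The claim follows. ∎

**Lemma 5.** *Let $V_0$ be the initial potential, and let $\Lambda$ be the sum of the functions $\tilde\ell$ of one parity. For every $o\in\mathcal K$,*
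$$\Phi(V_0+\Lambda)-\Phi(V_0)-\Lambda(o)\le\frac{D^2}{2\eta}+\frac{d\log T}\kappa+8GD .$$

*Proof.* The function $\Lambda$ is $8GT$-Lipschitz, so it is at most $\Lambda(o)+8GD$ on $o+(\mathcal K-o)/T$. Under $p_0\propto e^{-\kappa V_0}$, this subset of $\mathcal K$ has probability at least $T^{-d}e^{-\kappa D^2/(2\eta)}$. Restrict the expectation in $\Phi(V_0+\Lambda)-\Phi(V_0)=-\frac1\kappa\log\mathbb E_{p_0}e^{-\kappa\Lambda}$ to that subset. ∎

**Proof of Theorem 1.** Fix $o\in\mathcal K$ and let $a^t=\nabla F^t(x^t)-g^t$, so that $a=a^r$. Convexity at $x^t$ gives
$$F^t(x^t)-F^t(o)\le\langle g^t,x^t-o\rangle-\langle a^t,o-x^t\rangle .$$
Passing through $m$ instead gives
$$F^t(x^t)-F^t(o)\le\langle g^t+a^t,x^t-m\rangle+\langle g^t,m-o\rangle\le\langle g^t,x^t-o\rangle+\rho\|a^t\|_* .$$
Use the first inequality when $\langle a^t,o-x^t\rangle\ge0$ and the second otherwise:
$$F^t(x^t)-F^t(o)\le\langle g^t,x^t-o\rangle-\langle a^t,o-x^t\rangle_++\rho\|a^t\|_* .$$

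The index $r$ is uniform and independent of the plays in its block. The expected regret of the block is therefore at most
$$\mathbb E\Big[\sum_t\langle g^t,x^t-m\rangle+\rho\tau\|a\|_*-\ell(o)\Big].$$
Lemma 1 gives $|\tilde\ell-\ell|\le GD/T$ on $\mathcal K$. By Lemmas 3 and 4, the last display is at most
$$\mathbb E\big[\Phi(V+\tilde\ell)-\Phi(V)-\tilde\ell(o)\big]+A\eta G^2\delta\tau+3\tau GD/T. \tag{3}$$
Sum over the blocks of each parity, apply Lemma 5, and substitute the value of $\kappa$:
$$R_T\le C\Big(\frac{D^2}\eta+\eta G^2\big(\Delta T+d\tau^2\log T\big)+GD\Big).$$
Our choice of $\eta$ gives the first bound.

For the deterministic protocol, run one copy of projected online gradient descent on the even blocks and one on the odd blocks. Each copy plays a fixed point during a block and receives the summed subgradient through the slow channel. It takes $O(T/\tau)$ steps with subgradients of norm $O(G\tau)$, so its regret is $O(GD\sqrt{\tau T})$. Rounding adds $O(GD)$.

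If $h\le\Delta$, this protocol already has regret $O(GD\sqrt{\Delta T})$. Otherwise $\tau=O(h)$, and the two bounds together give the last claim. ∎

## B Proof of Theorem 2

Lemmas 2, 4 and 5 apply unchanged, and (2) holds for every outcome. Only Lemma 3 needs a correction, because $g^t$ now depends on earlier coins of the block.

Let $N^t=\sum_{s\le t-\delta}(\hat g^s-\bar g^s)$. It has mean zero and is determined before round $t$. By orthogonality of martingale increments,
$$\mathbb E|N^t|^2\le\tau\sigma^2(1+2d/b)\le C\sigma^2\tau^2,\qquad\text{hence}\qquad\mathbb E|w^t|^2\le C\kappa^2\sigma^2\tau^2 .$$
The additional term in $\mathbb E\langle\bar g^t,w^t\rangle$ is
$$-A\kappa\,\mathbb E\langle g^t,S^{1/2}N^t\rangle=-A\kappa\,\mathbb E\big\langle\nabla F^t(x^t)-\nabla F^t(m),S^{1/2}N^t\big\rangle .$$
By smoothness and $S\preceq(\eta/\kappa)I$, its absolute value is at most
$$A\beta\eta\,\mathbb E\big[|w^t||N^t|\big]\le C\beta\eta^2G^2\tau^2\le\frac{C\beta D^2\tau^2}{\Delta T}.$$

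Since $a=0$, we have $\sum_t\langle g^t,x^t-o\rangle=\sum_t\langle g^t,x^t-m\rangle-\ell(o)$. Its expectation is thus bounded by (3), plus the above correction for each round. Finally, $\mathbb E\langle g^t,x^t-o\rangle=\mathbb E\langle\nabla F^t(x^t),x^t-o\rangle$. Sum over blocks as before and divide by $T$. ∎

## C Proofs of the Lower Bounds

By scaling, $\mathcal K$ is the unit ball, and it suffices to use $O(1)$-Lipschitz losses. In each construction at least $n/2$ agents receive a common loss and the others receive zero. So $F^t$ is that common loss times a fixed factor in $[1/2,1]$. When the losses are random, some realization attains the expected regret.

**Proof of Theorem 3.** Take two agents at distance $\Delta$. One of them, say $i$, is at distance at least $\lceil\Delta/2\rceil$ from at least half of the agents. Let $L=\min\{T,\lceil\Delta/2\rceil\}$. Give these distant agents the loss $\pm\langle e_1,x\rangle$, with an independent uniform sign in each of $\lfloor T/L\rfloor$ blocks of length $L$, and zero afterwards.

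The plays of $i$ in a block are independent of that block's sign, so its expected loss is zero. By Khintchine's inequality, the best fixed point has expected loss at most $-cL\sqrt{\lfloor T/L\rfloor}$. ∎

For the next two proofs, fix a cut with $\lambda$ edges. Its larger side receives the losses, and we follow an agent $i$ on the other side. Once all coins are fixed, the plays of $i$ are determined by the $b\lambda$ bits per round that enter its side.

**Proof of Theorem 4.** Let $M_0$ be a large constant and $c_2$ a small one. If $T$ or $h_-$ is below a sufficiently large constant, Theorem 3 implies the claim. Otherwise $d$ is large, and we set
$$L=\min\{\lfloor c_2h_-\rfloor,\lfloor T/M_0\rfloor\}\ge1,\qquad M=\min\{\lfloor T/L\rfloor,\lfloor d/2\rfloor\}\ge M_0 .$$
Then $L\sqrt M\ge c\min\{T,\sqrt{h_-T},h_-\sqrt d\}$. It suffices to prove $R_T\ge cL\sqrt M$.

*The instance.* Put $k=d-M$ and $\gamma=1/(4\sqrt M)$, and write $x=(y,z)\in\mathbb R^M\times\mathbb R^k$. Draw $u$ uniformly from $\{\pm\gamma\}^M$. Independently draw a $k\times M$ matrix $B$ with independent $N(0,1/k)$ entries.

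There are $M$ phases of $L$ rounds, followed by zero losses. The loss in phase $j$ is
$$\varphi_j(y,z)=|By-z|+\Big(\sum_{l\le j}(y_l-u_l)^2\Big)^{1/2}.$$
If $\|B\|>3$, which has probability at most $e^{-k/2}$, use zero losses instead. Otherwise every $\varphi_j$ is convex and $5$-Lipschitz, and vanishes at $(u,Bu)\in\mathcal K$.

Call phase $j<M$ *good* if agent $i$ plays in it a point with $\varphi_j\le\gamma/24$. Let $(y^{(j)},z^{(j)})$ be the first such point. Let $J$ be the set of good phases with $|y^{(j)}_{j+1}-u_{j+1}|\ge\gamma$. The sign $u_{j+1}$ is independent of $B$ and of everything up to the end of phase $j$. Hence
$$\mathbb E[\text{number of good phases}]\le2\,\mathbb E|J|. \tag{4}$$

*A large $J$ forces many independent plays.* Suppose $|J|\ge M/8$. Scan $J$ in order, and select $y^{(j)}$ if it is farther than $5\gamma/24$ from the span of the vectors already selected. Let $q'$ be the number selected.

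Define a lower triangular matrix $Q$ indexed by $J\times J$ by
$$Q_{lj}=\frac{y^{(j)}_{l+1}-u_{l+1}}{\gamma}\quad(l\ge j),\qquad Q_{lj}=0\quad(l<j).$$
Its diagonal gives $|\det Q|\ge1$. Its columns have norm at most $5\sqrt M$, so $\|Q\|\le5M$.

Because phase $j$ is good, the entries that were replaced by zero in column $j$ have total norm at most $1/24$. Moreover, every $(y^{(j)}-u)/\gamma$ lies within $5/24$ of the span of $u$ and the selected vectors. Thus all columns of $Q$ lie within $1/4$ of one subspace of dimension at most $q'+1$. The singular values after the first $q'+1$ therefore have squares summing to at most $|J|/16$.

If $q'+1\le|J|/2$, the arithmetic-geometric mean inequality yields
$$1\le|\det Q|\le(5M)^{q'+1}\,8^{-|J|/4}.$$
In either case, for $M_0$ large, $q'\ge q:=\lceil c_3M/\log M\rceil$ with an absolute constant $c_3>0$.

*Many independent plays are unlikely.* Fix all coins of the protocol. Fix also a string of incoming bits for the $M$ phases, and a choice of $q$ rounds. These determine $q$ plays $(y,z)$ that do not depend on $B$. Suppose each $y$ is farther than $5\gamma/24$ from the span of the earlier ones.

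Given the earlier products, $By$ is Gaussian with covariance $s^2I/k$ for some $s>5\gamma/24$. A ball has the largest Gaussian probability when centered at the mean, so
$$\Pr\big(|By-z|\le\gamma/24\ \big|\ \text{earlier products}\big)\le\Pr(\chi^2_k\le k/25)\le(e/25)^{k/2}\le e^{-d/2}.$$
A union bound over strings and choices of rounds gives
$$\Pr(|J|\ge M/8)\le2^{b\lambda LM}(LM)^qe^{-dq/2}.$$
Here $LM\le d^2$. Also $b\lambda LM\le c_2dM/\log d\le dq/8$ once $c_2\le c_3/8$. For large $d$, the probability is at most $e^{-dq/4}\le1/16$.

*Conclusion.* We obtain $\mathbb E|J|\le3M/16$. By (4), the expected number of good phases is at most $3M/8$. Discard these, the last phase, and the event $\|B\|>3$. In expectation at least $M/2$ phases remain, and every play in them has $\varphi_j>\gamma/24$. The comparator has zero loss, so the expected regret is at least $cML\gamma\ge c'L\sqrt M$. ∎

**Proof of Theorem 5.** Let $L=\min\{T,\lfloor d/(100b\lambda)\rfloor\}$. If $L=0$, apply Theorem 3. Otherwise $d\ge100$, and we set $\eta=2/(5\sqrt{LT})$. The protocol is deterministic, so we may construct the losses $\langle g^t,\cdot\rangle$ by simulating it. Let $x^t$ be the play of agent $i$, and put
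$$\theta^t=\sum_{s\le t}g^s,\qquad\Psi_t=\sum_{s\le t}\langle g^s,x^s\rangle+\frac\eta2|\theta^t|^2 .$$

Consider a block of $L$ rounds, and let $\theta^\circ$ be the sum at its start. Over all possible incoming bits, $z^t=x^t+\eta\theta^\circ$ takes at most $L2^{b\lambda L}\le4^{d/100}$ values in this block. For each value $z$, a uniform unit vector $v$ violates $|\langle v,z\rangle|\le|z|/4$ with probability at most $2e^{-d/32}$. Hence some $v$ satisfies this inequality for all of them. During the block, use
$$g^t=v+\frac{z^t}{4|z^t|},$$
omitting the second term if $z^t=0$.

Then $|g^t|\le5/4$ and $\langle g^t,z^t\rangle\ge0$. Also $\langle g^s,g^t\rangle\ge7/16$ for all $s,t$ in the block. Since
$$\Psi_t-\Psi_{t-1}=\langle g^t,z^t\rangle+\eta\langle g^t,\theta^{t-1}-\theta^\circ\rangle+\frac\eta2|g^t|^2,$$
the potential $\Psi$ never decreases, and it grows by at least $\eta L^2/5$ in each full block.

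The regret for these losses up to time $t$ equals $\Psi_t+|\theta^t|-\frac\eta2|\theta^t|^2$. If $\eta|\theta^t|$ ever reaches $1$, use zero losses from then on. At that moment $1\le\eta|\theta^t|\le3/2$, so the regret is at least $3/(8\eta)$. Otherwise the final regret is at least $\Psi_T\ge\eta L^2\lfloor T/L\rfloor/5$. Both quantities are at least $c\sqrt{LT}$. ∎
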